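# Sharp Stationarity Is as Hard as Global Optimality for ρ-Margin Loss SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the complexity of computing each standard kind of stationary point of the SVM with ρ-margin (ramp) loss. Tian and So [2022] asked whether d(irectional)-stationary points of this model can be computed efficiently, and gave a convergent method for surjective data matrices. Constant classifiers always provide local minima, so we ask for a stationary point that beats them, given a starting point that does.

For arbitrary data, computing a d-stationary or even a limiting-stationary point is $\mathsf{FP}^{\mathsf{NP}}$-complete, exactly as hard as global minimization. The problem remains NP-hard at inverse-polynomial accuracy, and under the Exponential Time Hypothesis its exponent must grow linearly with the dimension. In contrast, computing a Clarke-stationary or a DC-critical point is $\mathsf{PLS}$-complete. For surjective data, all these problems are $\mathsf{PLS}$-complete, and they are solvable exactly in polynomial time when the data are also well conditioned.

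## 1 INTRODUCTION

A nonconvex nonsmooth function has several inequivalent notions of stationarity. The sharper notions exclude more spurious points, and much effort has gone into algorithms that reach them. Much less is known about what the extra sharpness must cost.

We study this question for the SVM with ρ-margin loss. Given data $\{(x_i,y_i):i\in[n]\}\subseteq\mathbb R^d\times\{\pm1\}$ and $c,\rho>0$, the problem is

$$\min_{w=(\theta,b)}\ F(w):=\frac c2\|\theta\|^2+\sum_{i=1}^n\phi_\rho\big(y_i(x_i^\top\theta+b)\big),\qquad \phi_\rho(u):=\min\{1,(1-u/\rho)_+\}. \tag{1.1}$$

This is a standard model for classification with outliers [Collobert et al., 2006, Wu and Liu, 2007]. Its global minimization is NP-hard [Maibing and Igel, 2015], which is why one settles for stationary points.

### 1.1 Prior Arts

The difference-of-convex algorithm (DCA) reaches only DC-critical points. The methods of Pang et al. [2017] and Cui et al. [2018] reach d-stationary points, but one iteration may involve exponentially many subproblems. Tian and So [2022] proved that an ADMM with cheap iterations converges to a d-stationary point of (1.1), eventually at a linear rate, if the data matrix is surjective. They left the general case open, and it includes every data set with $n>d+1$. Recent methods obtain d-stationary limit points for general DC or nonsmooth programs with cheaper iterations [Feng and Yuan, 2026, Le Thi et al., 2026, Niu, 2026, Greenstein and Hallak, 2026].

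The closest hardness results concern *testing* a given point of a piecewise affine function [Nesterov, 2013, Tian and So, 2025, Ye, 2026]. They do not settle the search problem, since an algorithm may return a point that is easy to certify. Indeed, testing is hard for both Fréchet and Clarke stationarity, whereas we show that the two search problems have different complexities.

For search, Ahmadi and Zhang [2022] proved that finding a local minimizer of a quadratic program is NP-hard. That obstruction is of second order. The d-stationary points of a quadratic program are its KKT points, and finding one is complete for a subclass of $\mathsf{PLS}$ [Fearnley et al., 2024]. For general smooth objectives, $\mathsf{PLS}$-completeness is known for first- and second-order stationarity [Hollender and Zampetakis, 2023, Kontogiannis et al., 2026]. Kornowski and Shamir [2022] give oracle lower bounds for Lipschitz functions, which do not apply to an explicitly given model. This leaves the following question:

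*Which stationary points of the ρ-margin loss SVM can be computed efficiently, and what does surjectivity change?*

### 1.2 Contributions

- We classify all five stationarity notions considered by Tian and So [2022], with and without surjectivity (Table 1). Unless $\mathsf{NP}=\mathsf{coNP}$, NP-hardness begins exactly between Clarke and limiting stationarity.
- We show that NP-hardness persists at inverse-polynomial accuracy, even on instances where every approximately limiting-stationary point that beats the constant classifiers is a global minimizer.
- We give a polynomial-time procedure that finds a descent direction or proves Clarke stationarity. For surjective data, we give an exact algorithm with a global iteration bound.

**Table 1:** Complexity of finding a nontrivial stationary point (Definition 2.2). Here $\sigma$ is the $n$-th singular value of the data matrix.

| Stationarity | Arbitrary data | Surjective data | Surjective, $c\rho^2/\sigma^2\le\mathrm{poly}$ |
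|---|---|---|---|
| local minimal, d-stationary | $\mathsf{FP}^{\mathsf{NP}}$-complete | $\mathsf{PLS}$-complete | polynomial |
| l-stationary | $\mathsf{FP}^{\mathsf{NP}}$-complete | $\mathsf{PLS}$-complete | polynomial |
| C-stationary, DC-critical | $\mathsf{PLS}$-complete | $\mathsf{PLS}$-complete | polynomial |

**Notations.** We write $u_+=\max\{u,0\}$ and $f(w)=\frac c2\|\theta\|^2$. The data matrix $Z\in\mathbb R^{n\times(d+1)}$ has rows $z_i=y_i(x_i,1)$, and $z_i^\top w$ is the *margin* of point $i$. The class sizes are $n_+$ and $n_-$. Unmarked norms are Euclidean. All inputs are rational and encoded in binary.

## 2 PRELIMINARIES

### 2.1 Stationarity Notions

Let $F'(w;v)$ denote the directional derivative. The Fréchet subdifferential is $\widehat\partial F(w)=\{s:s^\top v\le F'(w;v)\ \forall v\}$. The limiting subdifferential $\partial F(w)$ consists of all limits of $s^k\in\widehat\partial F(w^k)$ with $w^k\to w$. The Clarke subdifferential $\partial_CF(w)$ is the convex hull of the limits of gradients at points tending to $w$, where any null set of points may be ignored [Rockafellar and Wets, 2009, Theorem 9.61].

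Call $\alpha\in[0,1]^n$ a *multiplier* at $w$ if $\alpha_i=1$ whenever $0<z_i^\top w<\rho$, and $\alpha_i=0$ whenever $z_i^\top w\notin[0,\rho]$. Put

$$\mathcal DF(w):=\{\nabla f(w)-Z^\top\alpha/\rho:\ \alpha\text{ is a multiplier at }w\}.$$

Then $\widehat\partial F\subseteq\partial F\subseteq\partial_CF\subseteq\mathcal DF$.

**Definition 2.1.** A point $w$ is *d-stationary*, *l-stationary*, *C-stationary*, or *DC-critical* if $0$ belongs to $\widehat\partial F(w)$, $\partial F(w)$, $\partial_CF(w)$, or $\mathcal DF(w)$, respectively.

The last notion is DC-criticality for the usual decomposition $\phi_\rho(u)=(1-u/\rho)_+-(-u/\rho)_+$. Local minimality is equivalent to d-stationarity [Tian and So, 2022, Proposition 3.5].

### 2.2 The Search Problem

Every point $(0,b)$ with $|b|>\rho$ is a local minimizer of (1.1), because the loss is constant near it. A meaningful search problem must exclude these constant classifiers. Their best objective value is $\min\{n_+,n_-\}$.

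**Definition 2.2.** A point $w$ is *nontrivial* if $F(w)<\min\{n_+,n_-\}$. The *search problem* for a stationarity notion is to find a nontrivial stationary point, given an instance and a nontrivial point $w^0$.

A solution always exists, for example a global minimizer. Our upper bounds also guarantee $F(w)\le F(w^0)$. Our lower bounds do not require it.

### 2.3 Other Useful Notions

The class $\mathsf{FP}^{\mathsf{NP}}$ consists of the functions computable in polynomial time with an NP oracle. A search problem is complete for it if it can be solved in this way, and every function in the class can be computed in polynomial time from any solution of one instance.

In the problem LocalOpt, one is given circuits $\mathsf S:\{\pm1\}^k\to\{\pm1\}^k$ and $\mathsf V:\{\pm1\}^k\to\{0,\dots,2^k-1\}$, and seeks $v$ with $\mathsf V(\mathsf S(v))\ge\mathsf V(v)$. The class $\mathsf{PLS}$ consists of the search problems reducible to LocalOpt. No such problem is NP-hard unless $\mathsf{NP}=\mathsf{coNP}$ [Johnson et al., 1988].

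We use the following known facts.

- **(F1)** A convex quadratic program can be solved exactly in polynomial time [Kozlov et al., 1980].
- **(F2)** Computing the lexicographically largest satisfying assignment of a formula, or the all-false assignment if there is none, is $\mathsf{FP}^{\mathsf{NP}}$-complete [Krentel, 1988]. One may assume 3CNF form by ordering auxiliary variables last.
- **(F3)** For rational linear systems of encoding length at most $\ell$, there is an explicit $\Gamma=2^{\mathrm{poly}(\ell)}$ with two properties. If some point violates each constraint by at most $1/\Gamma$, the system is feasible. If the system is feasible, the distance from any point to its solution set is at most $\Gamma$ times the largest violation [Hoffman, 1952, Schrijver, 1986, Chapter 10].
- **(F4)** Given a strong separation oracle for a polyhedron defined by inequalities of polynomial encoding length, one can find a point in it or prove it empty in polynomial time [Grötschel et al., 1988, Theorem 6.4.1].
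- **(F5)** Under the Exponential Time Hypothesis (ETH), $k$-Clique on $\nu$ vertices has no $\psi(k)\nu^{o(k)}$-time algorithm for any computable $\psi$ [Chen et al., 2006].

## 3 MAIN RESULTS

### 3.1 Complexity of Stationarity

**Theorem 3.1.** *The search problem of Definition 2.2 is*

*(a) $\mathsf{FP}^{\mathsf{NP}}$-complete for local minimality, d-stationarity, and l-stationarity;*

*(b) $\mathsf{PLS}$-complete for C-stationarity and DC-criticality;*

*(c) $\mathsf{PLS}$-complete for all five notions when $Z$ is surjective.*

*All hardness claims hold with $c=\rho=1$ and $\|x_i\|\le1$.*

NP-hardness requires neither large numbers nor exact solutions.

**Theorem 3.2 (approximate stationarity).** *From a 3CNF formula of size $\ell$, one can compute in polynomial time an instance, a nontrivial $w^0$, and $\eta\ge1/\mathrm{poly}(\ell)$ such that the following hold.*

- *We have $c=\rho=1$ and $\|x_i\|\le1$. All data entries are ratios of integers of magnitude at most $\mathrm{poly}(\ell)$.*
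- *Every nontrivial $w$ with $\operatorname{dist}(0,\partial F(w))\le\eta$ is a global minimizer.*
- *A designated coordinate of every global minimizer is at least $3\eta$ if the formula is satisfiable, and is $0$ otherwise.*

**Theorem 3.3 (dimension).** *Under ETH, no algorithm solves the search problem for l-stationarity, and hence for d-stationarity, in time $\psi(d)\,\ell^{o(d)}$. Here $\ell$ is the input length and $\psi$ is any computable function.*

The exponent is optimal up to a constant factor. A global minimizer can be found by solving one convex program for each of the $n^{O(d)}$ cells cut out by the hyperplanes $z_i^\top w=0$.

### 3.2 Algorithms

For $I\subseteq[n]$, define the convex function and its optimal value

$$F_I(w):=f(w)+\sum_{i\in I}(1-z_i^\top w/\rho)_++n-|I|,\qquad V(I):=\min_wF_I(w).$$

Then $F(w)=\min_IF_I(w)$, and the minimum is attained at $I(w):=\{i:z_i^\top w>0\}$. Let $w_I$ be the minimizer of $F_I$ returned by a fixed algorithm from (F1).

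> **Algorithm 1** (single flips).
> 1. Set $I=I(w^0)$.
> 2. Compute $w_I$.
> 3. If some $i\in I$ has $z_i^\top w_I\le0$, or some $i\notin I$ has $z_i^\top w_I\ge0$, change the membership of one such $i$ and go to step 2. Otherwise return $w_I$.

**Theorem 3.4.** *If $\sigma:=\sigma_n(Z)>0$, Algorithm 1 returns an exact local minimizer $w$ with $F(w)\le F(w^0)$ after at most $n\max\{1,c\rho^2/\sigma^2\}$ flips.*

For arbitrary data, the $\mathsf{PLS}$ upper bound rests on the next result.

**Proposition 3.5 (descend or certify).** *Given any instance and any $w$, one can in polynomial time either find $v$ with $F'(w;v)<0$, or correctly conclude that $w$ is C-stationary.*

Both conclusions can be true at the same point, so this procedure is not a stationarity test.

## 4 DISCUSSION

### 4.1 Methods with D-Stationary Limit Points

Suppose a method is started at a nontrivial point. Suppose it returns, in time polynomial in the input length and $1/\eta$, a point within distance $\eta$ of a nontrivial $w$ with $\operatorname{dist}(0,\partial F(w))\le\eta$. Theorem 3.2 then gives $\mathsf P=\mathsf{NP}$, or $\mathsf{NP}\subseteq\mathsf{BPP}$ if the method is randomized. Thus the exponential iterations of Pang et al. [2017] can be replaced by cheap ones, but the total work cannot be made polynomial unless these classes collapse.

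### 4.2 DCA-type Algorithms

DCA never increases the objective. By Theorem 3.1(c), it cannot always reach an exact DC-critical point in polynomial time unless all of $\mathsf{PLS}$ is solvable in polynomial time. On surjective data, its weak guarantee is as hard to obtain as local minimality.

### 4.3 On Surjectivity

Write $g(q)=\sum_i\phi_\rho(q_i)$. Every limit of the ADMM of Tian and So [2022] satisfies the dual condition

$$0\in\nabla f(w)+Z^\top\widehat\partial g(Zw). \tag{4.1}$$

This condition implies d-stationarity, and is equivalent to it for surjective $Z$. Without surjectivity, the method may have no useful point to converge to.

**Proposition 4.1.** *An instance from Theorem 3.2 has a nontrivial solution of (4.1) if and only if the formula is satisfiable.*

Conditioning matters as well. By Theorem 3.1(c), no exact algorithm replaces the dependence on $1/\sigma$ in Theorem 3.4 by a polynomial in $\log(1/\sigma)$, unless $\mathsf{PLS}$ is solvable in polynomial time.

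## 5 PROOF SKETCH

Complete proofs are in Appendices A–D.

### 5.1 Embedding Ridge Sums

The loss has a convex kink at margin $\rho$ and a concave kink at margin $0$. Many repeated data points fix the bias and one coordinate of $\theta$ at every nontrivial critical point. Further points can then be placed near either kink. In this way (1.1) reproduces any coercive signed sum of hinge functions, up to a small quadratic term.

### 5.2 Hiding a Descent Direction

We build a piecewise affine function whose descent directions at the origin lie in thin cones around the solutions of a constraint system. Away from these cones, it decreases toward the origin. Hiding a hard instance at the apex of a cone is the idea behind the testing lower bounds of Section 1.1. Here we must also exclude approximate stationarity everywhere else. A chain of such functions answers a sequence of adaptive NP queries.

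### 5.3 A Valley Without Saddles

To prove hardness of DC-criticality, we must exclude saddle points too. As in other continuous $\mathsf{PLS}$ reductions, such as that of Hollender and Zampetakis [2023], the paths of a LocalOpt instance become descending valleys. We construct the valleys with a linear relaxation of the circuit, the convex hull formulation of Balas [1998], and a concave $\ell_1$ term. A small bias at each turn forces every concave kink to select the next segment.

## 6 LIMITATIONS & REMARKS

- The results concern the worst case. The NP-hard instances have many data points on one decision boundary. The $\mathsf{PLS}$-hard instances use exponentially small numbers, which Theorem 3.4 shows cannot be replaced by well-conditioned surjective data unless $\mathsf{PLS}$ is easy.
- We do not determine the complexity of finding a point near an approximately C-stationary point at inverse-polynomial accuracy. Theorem 3.2 treats the limiting subdifferential only.

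## References

A. A. Ahmadi and J. Zhang. On the complexity of finding a local minimizer of a quadratic function over a polytope. *Math. Program.*, 2022.

E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Appl. Math.*, 1998.

J. Chen, X. Huang, I. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.*, 2006.

R. Collobert, F. Sinz, J. Weston, and L. Bottou. Trading convexity for scalability. *ICML*, 2006.

Y. Cui, J.-S. Pang, and B. Sen. Composite difference-max programs for modern statistical estimation problems. *SIAM J. Optim.*, 2018.

D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, and G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. *NeurIPS*, 2022.

J. Fearnley, P. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. *STOC*, 2024.

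Z. Feng and Y. Yuan. A perturbed DCA for computing d-stationary points of nonsmooth DC programs. arXiv:2601.02084, 2026.

D. Greenstein and N. Hallak. Achieving directional-stationarity from a single random direction step. arXiv:2605.22045, 2026.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Natl. Bur. Stand.*, 1952.

A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.

D. Johnson, C. Papadimitriou, and M. Yannakakis. How easy is local search? *J. Comput. Syst. Sci.*, 1988.

A. Kontogiannis, I. Panageas, and V. Pollatos. The computational complexity of avoiding strict saddle points in constrained optimization. arXiv:2604.02285, 2026.

G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *J. Mach. Learn. Res.*, 2022.

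M. Kozlov, S. Tarasov, and L. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 1980.

M. Krentel. The complexity of optimization problems. *J. Comput. Syst. Sci.*, 1988.

H. A. Le Thi, V. N. Huynh, and T. Pham Dinh. Finding directional stationary points of DC programs. arXiv:2605.15838, 2026.

S. F. Maibing and C. Igel. Computational complexity of linear large margin classification with ramp loss. *AISTATS*, 2015.

Yu. Nesterov. Lexicographic differentiation of nonsmooth functions. *Math. Program.*, 2005.

Yu. Nesterov. Gradient methods for minimizing composite functions. *Math. Program.*, 2013.

Y.-S. Niu. RA-DCA: a randomized active-set DCA for directional stationarity in max-structured DC programs. arXiv:2605.23550, 2026.

J.-S. Pang, M. Razaviyayn, and A. Alvarado. Computing B-stationary points of nonsmooth DC programs. *Math. Oper. Res.*, 2017.

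R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 2009.

A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

L. Tian and A. M.-C. So. Computing d-stationary points of ρ-margin loss SVM. *AISTATS*, 2022.

L. Tian and A. M.-C. So. Testing approximate stationarity concepts for piecewise affine functions. *SODA*, 2025.

Y. Wu and Y. Liu. Robust truncated hinge loss support vector machines. *J. Amer. Statist. Assoc.*, 2007.

Y. Ye. Parameterized complexity of stationarity testing for piecewise-affine functions and shallow CNN losses. arXiv:2605.10219, 2026.

# Supplementary Material

## A Upper Bounds

**Proof of Theorem 3.4.** Suppose index $i$ is flipped at $w=w_I$. Choose $v$ such that $Zv$ is the $i$-th unit vector and $\|v\|\le1/\sigma$. Put $\tau=\min\{\rho,\sigma^2/(c\rho)\}$, so that $c\tau^2/(2\sigma^2)\le\tau/(2\rho)$.

If $i\in I$ and $z_i^\top w\le0$, optimality of $w$ along $\pm v$ gives $\nabla f(w)^\top v=1/\rho$. The $i$-th hinge term is at least $1$, so

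$$F_{I\setminus\{i\}}(w-\tau v)\le V(I)-\frac\tau\rho+\frac{c\tau^2}{2\sigma^2}\le V(I)-\frac\tau{2\rho}.$$

If $i\notin I$ and $z_i^\top w\ge0$, then $\nabla f(w)^\top v=0$. The $i$-th hinge term at $w+\tau v$ is at most $1-\tau/\rho$, so $F_{I\cup\{i\}}(w+\tau v)$ obeys the same bound.

Since $V\ge0$ and $V(I(w^0))\le F(w^0)<n/2$, there are at most $n\rho/\tau$ flips. At termination, $F=F_I$ near $w_I$. Hence $w_I$ is a local minimizer of value $V(I)\le F(w^0)$. □

**Proof of Proposition 3.5.** The argument combines lexicographic differentiation [Nesterov, 2005] with a cutting-plane search for a descent direction, as used for Goldstein stationarity by Davis et al. [2022].

The kink hyperplanes through $w$ divide a neighborhood of $w$ into open cells, on each of which $F$ is quadratic. Let $\mathcal G$ be the set of gradients at $w$ of these quadratics. Its elements have polynomial encoding length, and $\partial_CF(w)=\operatorname{Co}\mathcal G$. By separation, the polyhedron

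$$\Pi=\{v:s^\top v\le-1\ \ \forall s\in\mathcal G\}$$

is empty exactly when $w$ is C-stationary.

Given $v$, lexicographic sign comparisons identify the cell entered in direction $v+(\tau,\tau^2,\dots,\tau^{d+1})$ for small $\tau>0$. Its gradient $s(v)\in\mathcal G$ satisfies $s(v)^\top v=F'(w;v)$.

Run the algorithm of (F4) on $\Pi$. At a query $v$, stop and return $v$ if $F'(w;v)<0$. Otherwise supply the violated inequality belonging to $s(v)$. If the run is never stopped, it either proves $\Pi=\emptyset$ or returns a point of $\Pi$, which is a descent direction. □

**Membership claims in Theorem 3.1.** The values $V(I)$ are rationals of polynomial length. Scaling by a suitable power of two and rounding down turns them into integers and preserves strict comparisons.

For (a), binary search with an NP oracle, followed by fixing the elements of $I$ one at a time, finds an $I$ minimizing $V$. Then $w_I$ is a global minimizer.

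For (b) and (c), use LocalOpt with states $I$ and cost $V(I)$. A state with $V(I)>F(w^0)$ has successor $I(w^0)$. The other states are treated as follows.

- For (c), perform one flip of Algorithm 1 if one is available.
- For (b), apply Proposition 3.5 at $w_I$. If it returns $v$, take the successor $I(w_I+\tau v)$ for all sufficiently small $\tau>0$. This set is found by sign comparisons, and its cost is below $F(w_I)\le V(I)$.

In the remaining cases the state is its own successor. Every solution $I$ thus gives a stationary point $w_I$ of the required kind with $F(w_I)\le F(w^0)$. □

## B Technical Lemmas

A *ridge sum* is a function on $\mathbb R^m$ of the form

$$G(\xi)=a_0(\xi)+\sum_{i=1}^{N-1}e_i\,(a_i(\xi))_+,$$

where the $a_i$ are rational affine functions and $e_i\in\{\pm1\}$. Absolute values are allowed, since $|u|=2u_+-u$. Call $\xi$ *$\eta$-critical* for $G$ if there are $\alpha_i\in[0,1]$ such that

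$$\alpha_i=1\text{ if }a_i(\xi)>\eta,\qquad \alpha_i=0\text{ if }a_i(\xi)<-\eta,\qquad \Big\|\nabla a_0+\sum_{i\ge1}e_i\alpha_i\nabla a_i\Big\|\le\eta.$$

Suppose we know $\xi^0$ with $G(\xi^0)\le-1$, and $R\ge1$ such that $G(\xi)\le1$ implies $\|\xi\|\le R$. Let $L\ge1$ bound all $\|(a_i(0),\nabla a_i)\|$. Let $q$ be the number of negative signs $e_i$. Choose

$$K=(10N+1)^2,\qquad D=\frac{K-1}2-q\ge\frac K3,\qquad 0<\epsilon\le\frac1{10KLR^2},\qquad \kappa\in\{0,\epsilon^5\}.$$

We build an instance with $\rho=1$, $c=K$, and $\theta=(t,\epsilon^2\xi,u)$. Put $e_0=1$ and $\tau_0=1/2$. For $i\ge1$, put $\tau_i=(1+e_i)/2$. The data points are specified by their labels and margins.

| Points | Number | Label | Margin |
|---|---|---|---|
| positive anchors | $K$ | $+1$ | $t+b$ |
| negative anchors | $K$ | $-1$ | $t-b$ |
| outliers | $D$ | $+1$ | $-t+b$ |
| working point $i$, $0\le i<N$ | one each | $+1$ | $\tau_it+b-e_i\epsilon^3\big(a_i(0)t+\nabla a_i^\top\xi\big)$ |

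In addition, the margin of the $j$-th data point receives a private term $\kappa u_j$. This makes $Z$ surjective when $\kappa>0$. When $\kappa=0$, we omit $u$.

We have $n\le3K$, $\min\{n_+,n_-\}=K$, and $\|x_j\|\le2$. Dividing the features by the integer $\sqrt K$ and multiplying $\theta$ by $\sqrt K$ gives an equivalent instance with $c=1$ and $\|x_j\|\le1$. This change preserves all five notions, and changes norms of subgradients by a factor of at most $\sqrt K$. We therefore work with $c=K$.

Let $w(\xi)$ be the point with coordinate $\xi$ and with $t=1$, $u=0$, $b=0$. If $\|\xi\|\le2/\epsilon^2$, then $\epsilon^3|a_i(\xi)|\le3\epsilon L<1/100$. Adding the losses and using $K/2+D+1/2+q=K$ gives

$$F(w(\xi))=K+\epsilon^3G(\xi)+\frac K2\epsilon^4\|\xi\|^2. \tag{B.1}$$

In particular, $w^0:=w(\xi^0)$ is nontrivial.

**Lemma B.1 (embedding).** *Let $w$ be nontrivial with $\operatorname{dist}(0,\mathcal DF(w))\le1$. Then $|t-1|\le2\kappa$, $|b|\le2\kappa$, and $G(\xi)\le1$. If $w$ is DC-critical, then $\xi$ is $KR\epsilon$-critical for $G$.*

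*Proof.* From $F(w)<K$ we get $\|\theta\|<\sqrt2$. So each private term has magnitude at most $2\kappa$.

**Step 1 (the anchors are classified correctly).** If $t-b\le-2\kappa$, the negative anchors alone cost $K$. If $-2\kappa<t-b\le1/10$, the negative anchors and outliers cost at least $K(0.9-2\kappa)+D(1-4\kappa)>K$. Hence $t-b>1/10$. The outliers therefore have negative margins, total loss $D$, and zero multipliers. If $t+b\le1/10$, the outliers and positive anchors would cost more than $K$. Thus $t+b>1/10$ too.

**Step 2 (the anchors sit at the convex kink).** Fix a multiplier whose element of $\mathcal DF(w)$ has norm at most $1$. Let $A_+$ and $A_-$ be its sums over the two groups of anchors. The $t$- and $b$-coordinates give

$$|Kt-A_+-A_-|\le2N+1,\qquad |A_+-A_-|\le N+1.$$

So $|A_\pm-Kt/2|\le3N$. Since $1/10<t<\sqrt2$ and $K\ge100N$, we have $0<A_\pm<K$. Each group thus contains a multiplier above $0$ and a multiplier below $1$. All anchor margins are positive, so each group contains a margin at most $1$ and a margin at least $1$. Hence $|t\pm b-1|\le2\kappa$, which proves the first two claims.

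**Step 3 (the working points reproduce $G$).** Each margin at $w$ is within $8\kappa$ of its value at $w(\xi)$, and $f(w)\ge f(w(\xi))-2K\kappa$. Therefore $F(w(\xi))<K+26K\kappa$. By (B.1), $G(\xi)<26K\epsilon^2\le1$, so $\|\xi\|\le R$.

The margin of working point $i$ is within $8\epsilon^5$ of $\tau_i-e_i\epsilon^3a_i(\xi)$. Thus $\alpha_0=1$. For $i\ge1$, we have $\alpha_i=1$ if $a_i(\xi)>8\epsilon^2$, and $\alpha_i=0$ if $a_i(\xi)<-8\epsilon^2$. At a DC-critical point, the coordinates $\epsilon^2\xi$ of the criticality equation read

$$K\epsilon^2\xi+\epsilon\Big(\nabla a_0+\sum_{i\ge1}e_i\alpha_i\nabla a_i\Big)=0.$$

As $8\epsilon^2\le KR\epsilon$, the last claim follows. □

**Lemma B.2 (transfer of slopes).** *Let $M\subset\mathbb R^m$ be finite and let $0<\zeta\le1$. Suppose that each $\xi\notin M$ has a unit direction $v$ with $G'(\xi;v)\le-\zeta$. Take $\kappa=0$ and $\epsilon\le\zeta/(10KLR^2)$. Then every nontrivial $w$ with $\operatorname{dist}(0,\partial F(w))\le\epsilon\zeta/4$ belongs to $w(M)$. If $G$ and $\|\cdot\|$ are constant on $M$, then $w(M)$ is the set of global minimizers.*

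*Proof.* First let $w$ be nontrivial and have a Fréchet subgradient of norm at most $\epsilon\zeta/2$. Lemma B.1 gives $w=w(\xi)$ with $\|\xi\|\le R$. If $\xi\notin M$, differentiating (B.1) along $v$ gives

$$-\epsilon^2\cdot\frac{\epsilon\zeta}2\le-\epsilon^3\zeta+K\epsilon^4R\le-0.9\,\epsilon^3\zeta,$$

a contradiction. Any point in the statement is a limit of points of this first kind, and $w(M)$ is closed. This proves the first claim.

Global minimizers are nontrivial and l-stationary, so they lie in $w(M)$. Under the last hypothesis, (B.1) shows that $F$ is constant on $w(M)$. □

## C Proof of Theorems 3.1(a), 3.2, and 3.3

Consider integer linear forms $\lambda_1,\dots,\lambda_J$ on $\mathbb R^k$, the first $k$ of which are the coordinates. Let $A_1,\dots,A_J\subset\mathbb Z$ be finite and nonempty. Let $B\ge1$ bound the $\ell_1$-norms of the forms and the magnitudes of all elements of these sets.

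We also allow a possibly empty set $T$ of coordinates with $A_j=\{\pm1\}$, and parameters $\beta_j$ for $j\in T$. A *solution* is an $s\in\mathbb Z^k$ such that $\lambda_j(s)\in A_j$ for all $j$, and $s_j=1$ whenever $\beta_j=1$.

For $\xi=(r,x)\in\mathbb R\times\mathbb R^k$, define

$$\chi(\xi)=(-r)_++\sum_{j\in T}\big(r-x_j-2(1-\beta_j)\big)_+,$$

$$P(\xi)=\chi(\xi)+\sum_{j=1}^J\operatorname{dist}(\lambda_j(x),rA_j),\qquad \Phi(\xi)=|1-r|+16B^2P(\xi).$$

The function $\Phi$ is a ridge sum, jointly in $\xi$ and $\beta$. Indeed, if $A^\circ$ is the set of midpoints of consecutive elements of $A$, then

$$\operatorname{dist}(u,rA)=\sum_{a\in A}|u-ar|-\sum_{a\in A^\circ}|u-ar|-\frac{\max A-\min A}2\,|r|. \tag{C.1}$$

For $r=1$, both sides have the same slope changes and agree for large $u$. Homogeneity, symmetry, and continuity give the other cases. Since $|x_j|\le B|r|+P(\xi)$, we also have, for all real $\beta$,

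$$\|\xi\|_\infty\le B|r|+P(\xi)\le B(1+\Phi(\xi)). \tag{C.2}$$

**Lemma C.1 (hidden descent).** *Let $\beta\in\{0,1\}^T$. Let $M$ consist of the points $(1,s)$ with $s$ a solution, and let $M=\{0\}$ if there is no solution. Every $\xi\notin M$ has a direction $v\ne0$ with $\Phi'(\xi;v)\le-\|v\|_\infty/B$.*

*Proof.* There are three cases.

*Case 1: $\xi=0$.* Then a solution $s$ exists, and $\Phi(\tau,\tau s)=1-\tau$ for $\tau\in[0,1]$. Take $v=(1,s)$.

*Case 2: $\xi\ne0$ and $P(\xi)\ge\|\xi\|_\infty/(8B^2)$.* The distance terms are positively homogeneous, and $\chi$ is convex with $\chi(0)=0$. Hence

$$\Phi'(\xi;-\xi)\le|r|-16B^2P(\xi)\le-\|\xi\|_\infty.$$

*Case 3: $P(\xi)<\|\xi\|_\infty/(8B^2)$.* By (C.2), $\|\xi\|_\infty\le2B|r|$, so $P(\xi)<|r|/(4B)$. The term $(-r)_+$ forces $r>0$.

For $j\le k$, let $s_j\in A_j$ be nearest to $x_j/r$. Then $\|x/r-s\|_\infty<1/(4B)$. For every $j\le J$, the number $\lambda_j(x/r)$ is within $1/4$ of the integer $\lambda_j(s)$ and within $1/4$ of $A_j$. So $\lambda_j(s)$ is its nearest point in $A_j$. If $\beta_j=1$, then $x_j/r>3/4$ and $s_j=1$. Thus $s$ is a solution.

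Replace each distance term in $\Phi$ by $|\lambda_j(x)-r\lambda_j(s)|$. The result is a convex majorant of $\Phi$ that agrees with $\Phi$ at $\xi$ and vanishes at $(1,s)$. So $v=(1,s)-\xi\neq0$ satisfies $\Phi'(\xi;v)\le-\Phi(\xi)$. Finally,

$$\|v\|_\infty\le B|1-r|+P(\xi)\le B\,\Phi(\xi).\qquad\square$$

**Proof of Theorem 3.2.** Encode true by $1$ and false by $-1$. Require each coordinate to lie in $\{\pm1\}$, and the sum of the three literals of each clause to lie in $\{-1,1,3\}$. Take $T=\emptyset$ and $B=3$.

Put $G=\Phi-2$ and $\xi^0=0$. By (C.2) and Lemma C.1, Lemma B.2 applies with $R=4B(k+1)$ and $\zeta=1/(B(k+1))$. Both $G$ and the norm are constant on $M$. The quantities $N,K,L,R$ are polynomially bounded, and $1/\epsilon$ can be a polynomially bounded integer.

After rescaling to $c=1$, the coordinate belonging to $r$ equals $\sqrt K\epsilon^2$ at all global minimizers if the formula is satisfiable. It equals $0$ otherwise. Take $\eta=\min\{\epsilon\zeta/(4\sqrt K),\epsilon^2/3\}$. □

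**Proof of Proposition 4.1.** A nontrivial solution of (4.1) is d-stationary, so it lies in $w(M)$. The concave terms of $G$ are those in (C.1).

If the formula is unsatisfiable, then $M=\{0\}$ and the arguments of these terms vanish. The corresponding working points have margin $0$, so $\widehat\partial g(Zw)=\emptyset$.

At a point $(1,s)\in M$, none of these arguments vanishes. No margin is then $0$, and $g$ is convex and polyhedral near $Zw$. Global minimality and the convex chain rule give (4.1). □

**Proof of Theorem 3.3.** Given a graph on $[\nu]$, put $a_u=u+(2\nu+1)u^2$. The sum $a_u+a_v$ determines $u+v$ and $u^2+v^2$, and hence the unordered pair. Require

$$x_i\in\{a_u:u\in[\nu]\},\qquad x_i+x_j\in\{a_u+a_v:uv\text{ is an edge}\}\quad(1\le i<j\le k).$$

The solutions are the ordered $k$-cliques. Apply Lemma B.2 to $G=\Phi-2$ as above. The instance has $d=k+2$ and size polynomial in $\nu$, with an absolute exponent. Every nontrivial l-stationary point has $r=1$ if a clique exists, and $r=0$ otherwise. Now use (F5). □

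**Hardness in Theorem 3.1(a).** Given a 3CNF formula on $k$ variables, take $k$ blocks $\xi_i=(r_i,x^i)$. Let $\Phi_i$ be the function $\Phi$ for this formula on block $i$, with $T=[i]$, $\beta_i=1$, and $\beta_j=r_j$ for $j<i$. Define the ridge sum

$$G=-1+\sum_{i=1}^k2000^{-i}(\Phi_i-1).$$

We have $G(0)=-1$. By (C.2) and $\Phi_i\ge0$, we may take $R=2^{O(k)}$.

Let $M$ consist of the points for which each block, in order, lies in the set of Lemma C.1 determined by the earlier blocks. On $M$, $r_i=1$ exactly when some satisfying assignment sets variable $i$ to true, together with every variable $j<i$ for which $r_j=1$. Otherwise $r_i=0$. By induction, $(r_1,\dots,r_k)$ is the answer to the problem in (F2).

For $\xi\notin M$, let $i$ be the first block that fails. Move only this block, along a direction from Lemma C.1 with $\|v\|_\infty=1$. Then $\Phi_i$ decreases at rate at least $1/3$. Each later $\Phi_j$ increases at rate at most $32B^2=288$. Thus

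$$G'(\xi;v)\le2000^{-i}\Big(-\frac13+\frac{288}{1999}\Big)\le-\frac{2000^{-k}}6.$$

Lemma B.2 applies with parameters of polynomial encoding length. Every nontrivial l-stationary point therefore reveals $(r_1,\dots,r_k)$. The same holds for the two sharper notions. □

## D Proof of Theorem 3.1(b) and (c)

It suffices to reduce LocalOpt to finding a nontrivial DC-critical point on surjective data, since every other notion implies DC-criticality.

**Step 1 (a polytope for the circuit).** Take a circuit with $\gamma$ NAND gates that maps $v$ to $\mathsf S(v)$, $\mathsf V(v)$, and $\mathsf V(\mathsf S(v))$. Give each input and gate a variable in $[0,1]$. For a gate with inputs $x,y$ and output $z$, impose

$$z\ge1-x,\qquad z\ge1-y,\qquad z\le2-x-y.$$

Call the resulting polytope $\Omega$. Reading the input and the three outputs gives affine maps on $\Omega$, denoted by $v,v^+\in[-1,1]^k$ and $U,U^+\in[0,2^k]$, respectively.

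If the inputs of a gate are within $e$ of Boolean values, its output is within $2e$ of the correct value. Consequently, if $\|v(\omega)-\bar v\|_\infty\le\beta$ for some $\bar v\in\{\pm1\}^k$, each coordinate of $\omega$ is within $2^{\gamma-1}\beta$ of the exact evaluation at $\bar v$.

**Step 2 (nodes and successors).** Put $\Lambda=10\cdot2^{2k+\gamma+3}$ and $\delta=1/(10k\Lambda)$. A *node* is a pair $(j,\omega)$ with type $j\in\{1,2,3,4\}$ and $\omega\in\Omega$. Types are counted modulo $4$. Each node has a vector in $\mathbb R^k\times\mathbb R^k\times\mathbb R$ and a height.

| Type $j$ | Vector $X_j(\omega)$ | Height $h_j(\omega)$ | Successor of exact node $(j,v)$ |
|---|---|---|---|
| 1 | $(v,\ \delta v^+,\ 1)$ | $2U$ | $(2,v)$ |
| 2 | $(v,\ v^+,\ -\delta)$ | $2U^++1$ | $(3,\mathsf S(v))$ |
| 3 | $(\delta v^+,\ v,\ -1)$ | $2U$ | $(4,v)$ |
| 4 | $(v^+,\ v,\ \delta)$ | $2U^++1$ | $(1,\mathsf S(v))$ |

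Here the *exact node* $(j,v)$ uses the exact evaluation at $v\in\{\pm1\}^k$. Let $J_j$ be the set of coordinates of $X_j$ without a factor $\delta$. Two properties follow from the table.

- **(N1)** On $J_{j+1}$, an exact node of type $j$ has the same signs as its successor. The successor is the only exact node of type $j+1$ that agrees with it on $J_j\cap J_{j+1}$.
- **(N2)** The successor of $(j,v)$ is lower by at least $1$, unless $v$ solves LocalOpt.

**Step 3 (the ridge sum).** Let $Q\subseteq[0,1]^m$ consist of all $\xi=(p_j,p_j\omega_j)_{j=1}^4$, where $p$ is a probability vector and $\omega_j\in\Omega$. Homogenizing the inequalities of $\Omega$ describes $Q$ by a linear system of polynomial size. The maps

$$X(\xi)=\sum_jp_jX_j(\omega_j),\qquad H(\xi)=\sum_jp_j\big(h_j(\omega_j)+\Lambda|J_j|\big)$$

are linear in $\xi$, and we regard them as maps on $\mathbb R^m$.

Let $L_0$ bound the Lipschitz constants of $H-\Lambda s^\top X$ over all $s\in[-1,1]^{2k+1}$. By (F3), a multiple $W$ of the sum of the constraint violations of $Q$ satisfies $W\ge(L_0+1)\operatorname{dist}(\cdot,Q)$. The multiple has polynomial encoding length. Define

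$$G=H-\Lambda\|X\|_1+W-2^{k+1}-1.$$

Putting all weight on an exact node gives $\xi^0$ with $G(\xi^0)\le-1$. On $Q$ we have $H-\Lambda\|X\|_1\ge-1/10$. Hence $G\ge\operatorname{dist}(\cdot,Q)-2^{k+1}-2$, which provides $R$.

**Step 4 (low critical points reveal solutions).** Let $\xi$ be $0$-critical with $G(\xi)\le2$. Write $-|X_i|=X_i-2(X_i)_+$ and put $s_i=2\alpha_i-1$ for these terms. Then $s\in[-1,1]^{2k+1}$, and $s_i=\operatorname{sign}X_i(\xi)$ whenever $X_i(\xi)\ne0$. Moreover, $\xi$ minimizes the convex function $H-\Lambda s^\top X+W$. By the choice of $W$, it lies in $Q$.

Define the cost of a node by

$$C(j,\omega)=h_j(\omega)+\Lambda\big(|J_j|-s^\top X_j(\omega)\big).$$

Call type $j$ *active* if $p_j>0$. Since $\xi$ minimizes the average cost, each active node $(j,\omega_j)$ has the least cost among all nodes. Denote this cost by $C^*$. The bound $G(\xi)\le2$ gives $C^*\le2^{k+1}+3$.

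The coordinates outside $J_j$ contribute at most $\Lambda k\delta=1/10$ in magnitude to any cost. Thus, for active $j$,

$$E_j:=\Lambda\sum_{i\in J_j}\big(1-s_iX_j(\omega_j)_i\big)\le2^{k+3}.$$

Every summand is nonnegative. So on $J_j$, each entry of $X_j(\omega_j)$ is within $\beta=2^{k+3}/\Lambda$ of $\operatorname{sign}s_i\in\{\pm1\}$. In particular, $v(\omega_j)$ is within $\beta$ of some $v_j\in\{\pm1\}^k$. Since $2^{k+\gamma}\beta=1/10$, Step 1 shows that the active node has the same strict signs as the exact node $(j,v_j)$ in all coordinates. Their heights differ by at most $1/10$.

Types 1 and 3 cannot both be active, since they force opposite signs on the last coordinate of $s$. If types 2 and 4 are both active, then $v_2=\mathsf S(v_4)$ and $v_4=\mathsf S(v_2)$. In that case, one of $v_2,v_4$ solves LocalOpt.

Otherwise the set of active types is $\{j\}$ or $\{j,j+1\}$. Let the successor of $(j,v_j)$ have vector $Y$ and height $h'$, and let $h$ be the height of $(j,v_j)$. If type $j+1$ is active, (N1) shows that this successor is $(j+1,v_{j+1})$. Consider a coordinate $i\in J_{j+1}$.

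- If $i\notin J_j$, every active node has strict sign $Y_i$ in this coordinate. So does $X(\xi)$. Hence $s_i=Y_i$ and $1-s_iY_i=0$.
- If $i\in J_j$, then $Y_i=\operatorname{sign}s_i$. Hence $1-s_iY_i\le1-s_iX_j(\omega_j)_i$.

The successor therefore costs at most $h'+E_j+1/10$, while $C^*\ge h+E_j-2/10$. Minimality of $C^*$ gives $h'\ge h-3/10$. By (N2), $v_j$ solves LocalOpt.

In all cases, a solution is among at most four candidates that can be read from $\xi$.

**Step 5 (passing to the SVM).** Apply Appendix B to $G$ with $\kappa=\epsilon^5$, so that $Z$ is surjective. By Lemma B.1, any nontrivial DC-critical point gives an $\eta$-critical $\xi$ with $G(\xi)\le1$, where $\eta=KR\epsilon$.

Form a linear system in unknowns $(\xi',\alpha')$. It contains the equation $\nabla a_0+\sum_ie_i\alpha_i'\nabla a_i=0$ and, for each $i\ge1$, the constraints

$$\begin{cases}a_i(\xi')\ge0,\ \alpha_i'=1&\text{if }a_i(\xi)>\eta,\\ a_i(\xi')\le0,\ \alpha_i'=0&\text{if }a_i(\xi)<-\eta,\\ a_i(\xi')=0,\ 0\le\alpha_i'\le1&\text{otherwise.}\end{cases}$$

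The coefficients of all such systems come from $G$ alone. One constant $\Gamma$ from (F3), independent of $\epsilon$, therefore serves for all of them. Choose $\epsilon$ small enough that also $mNL\Gamma\eta\le1$. This requires only polynomially many bits.

The point $\xi$ and its multipliers violate each constraint by at most $\eta$. By (F3), the system has a solution with $\|\xi'-\xi\|_\infty\le\Gamma\eta$, and linear programming finds one. This $\xi'$ is $0$-critical. Since $G$ is $NL$-Lipschitz, $G(\xi')\le2$. Step 4 now gives a solution of LocalOpt in polynomial time. □
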